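# The Levenberg–Marquardt method with small divisors: local almost quadratic convergence to nondegenerate KAM tori

Claude

*Autonomous unpublished manuscript*

## Abstract

The Levenberg–Marquardt method with parameter $\theta\|F_k\|^\delta+(1-\theta)\|J_k^TF_k\|^\delta$ is analysed for the equation that defines quasi-periodic solutions of a smooth differential equation. Small divisors can destroy the local error bound for this equation. We leave the method unchanged: the norm is the $L^2$ norm, the damping is a multiple of the identity, and no smoothing or phase condition is added. We assume Diophantine conditions, together with approximate reducibility and solvability of the linearized equation. If the residual of a smooth starting point is small enough in terms of a Sobolev bound on that point, then the iterates converge to a smooth solution with every order below 2, for all $\theta\in[0,1]$ and $\delta\in[1,2]$. The hypotheses hold for approximate Diophantine tori of Hamiltonian systems with nondegenerate twist, so the method itself constructs the tori of Kolmogorov's theorem. For Fourier–Galerkin systems of degree $N$, the starting condition is independent of $N$, and any prescribed residual $N^{-p}$ is reached in $O(\log\log N)$ steps.

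**Keywords** System of nonlinear equations · Levenberg–Marquardt method · Hölderian error bound · Small divisors · KAM theory

**Mathematics Subject Classification** 65J15 · 65H10 · 37J40

## 1 Introduction

We study the nonlinear equation

$$F(x):=\partial_\omega x-f(\cdot,x)=0,\qquad \partial_\omega=\sum_{i=1}^n\omega_i\frac{\partial}{\partial\varphi_i},\tag{1}$$

where $\omega\in\mathbb R^n$, $\mathbb T^n=\mathbb R^n/2\pi\mathbb Z^n$, the function $f:\mathbb T^n\times\mathbb R^m\to\mathbb R^m$ is smooth ($C^\infty$), and $x:\mathbb T^n\to\mathbb R^m$ is unknown. A solution gives the quasi-periodic orbit $y(t)=x(\omega t)$ of $\dot y=f(\omega t,y)$. We write $\|\cdot\|$ for the Euclidean norm of the Fourier coefficients. The solution set $X_*$ is not assumed to be nonempty.

The Levenberg–Marquardt (LM) method converges quadratically under a local error bound, even if the solutions are not isolated [2, 3]. To reach worse conditioned problems, Chen and Ma [1], like the authors of [5, 6], use the Hölderian bound

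$$c\operatorname{dist}(x,X_*)\le\|F(x)\|^\gamma.\tag{2}$$

For a $v$-Hölderian Jacobian, their superlinear convergence theorem needs $\gamma>1/(1+v)$. At an isolated solution in finite dimension, this already forces the Jacobian to be nonsingular [5, Proposition 1]. It is therefore natural to look for problems on which the local error bound really fails and the same method is still fast.

The invariant tori of Kolmogorov–Arnold–Moser (KAM) theory are such a problem. For $n\ge2$ the divisors $\omega\cdot\nu$, $\nu\in\mathbb Z^n$, accumulate at zero, and (2) fails for $\gamma=1$. It holds with $\gamma$ close to 1 on sets bounded in a high Sobolev norm, but the LM subproblem does not involve that norm.

The classical constructions of these tori use Newton-type iterations with shrinking domains of analyticity or with smoothing [9–12]. A recent one uses paradifferential operators [13]. In computations, on the other hand, general-purpose LM solvers are applied directly to Fourier coefficients, for example for tori in galactic potentials [14] and for quasi-periodic water waves [15]. We know of no convergence theorem for the plain LM iteration on a KAM problem.

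We prove one for (1). For the whole parameter range of [1], the method converges locally with every order below 2 in two situations:

- near sufficiently accurate approximate Diophantine tori of Hamiltonian systems with nondegenerate twist;
- near nondegenerate reducible solutions of arbitrary smooth systems that satisfy Melnikov's nonresonance conditions.

The existence of KAM tori is classical. What is new is that this iteration finds them, with estimates that are uniform in the Galerkin discretization.

Section 2 describes the method. Section 3 proves the general convergence theorem, and Sect. 4 applies it to the two situations above. Section 5 shows that the local error bound fails and that order 2 need not be attained. Section 6 concludes.

## 2 The modified Levenberg–Marquardt method

For $u=\sum_\nu u_\nu e^{i\nu\cdot\varphi}$, let $[u]=u_0$ be the mean, let $\|u\|_j^2=\sum_\nu(1+|\nu|^2)^j|u_\nu|^2$, and let $|u|_j$ be the $C^j$ norm. All indices are nonnegative integers. Fix an integer $n_0>n/2$, so that $|u|_j\le C\|u\|_{j+n_0}$. We use the standard interpolation, product, commutator and composition estimates (see [17, Chap. 13, Sect. 3] and [18, Part II]):

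$$\|u\|_j\le\|u\|^{1-j/s}\|u\|_s^{j/s},\qquad |u|_j\le C|u|_0^{1-j/s}|u|_s^{j/s}\qquad(j\le s),\tag{3}$$

$$\begin{aligned}\|au\|_j&\le C\big(|a|_0\|u\|_j+\min\{|a|_j\|u\|,\ \|a\|_j|u|_0\}\big),\\ |au|_j&\le C(|a|_0|u|_j+|a|_j|u|_0),\end{aligned}\tag{4}$$

$$\|\partial_i^j(au)-a\,\partial_i^ju\|\le C(|a|_1\|u\|_{j-1}+\|a\|_j|u|_0),\tag{5}$$

$$\|g(\cdot,u)\|_j\le C(1+\|u\|_j),\qquad |g(\cdot,u)|_j\le C(1+|u|_j).\tag{6}$$

In (6), $g$ is smooth and $u$ takes values in a fixed compact subset of its domain.

The Jacobian of (1) and its adjoint are

$$J=\partial_\omega-B,\qquad J^T=-\partial_\omega-B^T,\qquad B=f_x(\cdot,x).$$

For an integer $N\ge2$, let $X_N$ be the space of $\mathbb R^m$-valued trigonometric polynomials with modes $|\nu|\le N$, and let $\Pi$ be the orthogonal projection onto it. For $N=\infty$, let $X_\infty=C^\infty$ and $\Pi=I$. On $X_N$ put $\tilde F=\Pi F$, $\tilde J=\Pi J$ and $\tilde J^T=\Pi J^T$. For finite $N$, the equation $\tilde F(x)=0$ is an ordinary square system in a Euclidean space. The LM step is

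$$d=-(\tilde J^T\tilde J+\lambda I)^{-1}\tilde J^T\tilde F.\tag{7}$$

Yamashita and Fukushima [2] took $\lambda=\|\tilde F\|^2$, and Fan and Yuan [3] allowed any exponent in $[1,2]$. Ma and Jiang [4] combined the norms of the residual and the gradient. We use the rule of [1], which contains these choices and also belongs to the family studied in [5]:

$$\lambda=\theta\|\tilde F\|^\delta+(1-\theta)\|\tilde J^T\tilde F\|^\delta.\tag{8}$$

---

**Algorithm 1** The modified LM algorithm [1]

**Require:** $x_0\in X_N$, $\theta\in[0,1]$, $\delta>0$.

1. If $\tilde J(x_k)^T\tilde F(x_k)=0$, stop.
2. Compute $\lambda_k$ and $d_k$ from (8) and (7) at $x=x_k$.
3. Set $x_{k+1}=x_k+d_k$, increase $k$ and return to step 1.

---

It is convenient to rewrite (7). Put $\sigma=\sqrt\lambda$ and $w=(\tilde F+\tilde Jd)/\sigma$. Then $U=(w,d)\in X_N^2$ solves

$$\Pi(\sigma+\mathcal A)U=\Pi(F,0),\qquad \mathcal A=\begin{pmatrix}0&-J\\J^T&0\end{pmatrix}.\tag{9}$$

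The operator $\mathcal A$ is skew-symmetric, and its only variable coefficients are $B$ and $B^T$. Suppose that $Y\in X_N^2$ solves $\Pi(\sigma+\mathcal A)Y=\Pi G$. Taking inner products with $Y$ and with $\partial_i^{2j}Y$, and using (5), gives

$$\sigma\|Y\|\le\|\Pi G\|,\qquad \sigma\|Y\|_j\le C\big(\|G\|_j+|B|_1\|Y\|_{j-1}+\|B\|_j|Y|_0\big).\tag{10}$$

By the Leibniz rule, the last two terms may be replaced by $|B|_j\|Y\|_{j-1}$. For smooth $B$ and $G$, the solutions for finite $N$ are thus bounded in every Sobolev norm, and a subsequence converges. Hence (9) has a unique smooth solution for $N=\infty$ as well, and Algorithm 1 is well defined.

The damping does not act as a smoothing operator. For $J=\partial_\omega$ and $N=\infty$, the step multiplies the $\nu$th mode of $F$ by a factor of modulus $|\omega\cdot\nu|/((\omega\cdot\nu)^2+\lambda)$. If $n\ge2$ and $\omega$ is nonresonant, this factor comes close to its maximum $1/(2\sigma)$ at arbitrarily high frequencies. Moreover, (10) costs a factor $\sigma^{-1}$ for every derivative, which is too much for a convergence proof. Our main estimate, Lemma 7, shows that one fixed power of $\sigma^{-1}$ pays for all derivatives.

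## 3 Convergence rate

For a smooth function $\bar x$, an integer $\mu\ge n_0$ and $b>0$, let

$$\mathcal U=\{x\in C^\infty:\ \|x-\bar x\|_\mu\le b,\ \|F(x)\|_\mu\le b\}.$$

**Assumption 1** There are a real $m\times m$ matrix $A$, a positive integer $\tau$ and positive constants $c_0,\kappa_0,\kappa_1,\dots$ with the following properties.

(a) For all eigenvalues $\chi,\chi'$ of $A$ and all $\nu\in\mathbb Z^n\setminus\{0\}$,

$$|i\omega\cdot\nu-\chi|\ge c_0|\nu|^{-\tau},\qquad |i\omega\cdot\nu-\chi+\chi'|\ge c_0|\nu|^{-\tau}.$$

(b) For every $x\in\mathcal U$ there are smooth real matrix functions $P$ and $E$ such that $J(x)=P(\partial_\omega-A+E)P^{-1}$ as operators, and

$$|P^{-1}|_0\le\kappa_0,\qquad |E|_0\le\kappa_0\|F(x)\|_\mu,\qquad |P|_j\le\kappa_j(1+\|x\|_{j+\mu})\quad(j\ge0).$$

(c) For these $x$ and $P$, $\ \operatorname{dist}([P^{-1}F(x)],\operatorname{range}A)\le\kappa_0\|F(x)\|_\mu^2$.

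**Remark 1** The algorithm never uses $A$ or $P$. Condition (c) plays the role of the error bound, but does not presuppose a solution. It follows from (b) if every $x\in\mathcal U$ differs from a smooth solution by a function $e$ with $|e|_0\le C\|F(x)\|_\mu$. Indeed, $F(x)=J(x)e+O(|e|_0^2)$ in that case, and $u=P^{-1}e$ gives $[P^{-1}F]=-A[u]+[Eu]+O(|e|_0^2)$.

Put $L=\partial_\omega-A$ and $\rho=m^2\tau+n_0$. By (a) and the Jordan form, the three operators

$$L,\qquad L^T=-\partial_\omega-A^T,\qquad Q\mapsto\partial_\omega Q-AQ+QA$$

can be inverted mode by mode on smooth functions of mean zero. The inverse symbols are $O(|\nu|^{m^2\tau})$. So each inverse $\mathcal R$ satisfies

$$\|\mathcal Rg\|_j\le C\|g\|_{j+\rho},\qquad |\mathcal Rg|_j\le C|g|_{j+\rho}.\tag{11}$$

From now on, fix a positive integer $p$ and parameters

$$\theta\in[0,1],\qquad 0<\delta<3,\qquad 1<q<q_*:=\min\{2,\,1+\delta,\,4-\delta\}.\tag{12}$$

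Note that $q_*=2$ for $\delta\in[1,2]$. For $\gamma\in(0,1)$ define

$$\beta=\min\{\gamma,\ 2\gamma-\delta(2-\gamma)/2\},\qquad \alpha=\min\{\gamma(1+\delta),\ (1+\gamma)\beta\}.$$

Since $\alpha\to q_*$ as $\gamma\to1$, we can fix $\gamma$ with $\alpha>q$. Then $\beta>0$ and $2\gamma\ge\alpha>1$. Put $j_0=p+2\rho+\mu+2$, and fix an integer $\ell\ge\mu+1+2j_0/(1-\gamma)$.

Let $R\ge1$ and $0<\varepsilon\le1/2$. Write $r=\|F(x)\|$, and call $x$ *admissible* if

$$x\in\mathcal U\cap X_N,\qquad \|x\|_\ell\le2R,\qquad 0<r\le\varepsilon,\qquad r\ge N^{-p}.$$

The last condition is void for $N=\infty$. Below, $C$ and $c$ are positive constants independent of $x$, $N$ and $\varepsilon$. Each depends only on the fixed parameters, $R$, finitely many constants in Assumption 1, and bounds for finitely many derivatives of $f$ on a compact set determined by $R$. We decrease $\varepsilon$ finitely many times.

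By (b), $E=A+P^{-1}(\partial_\omega P-BP)$. For admissible $x$, (4) and (6) therefore give

$$|E|_j\le C_j(1+\|x\|_{j+\mu+1})\qquad(j\ge0).\tag{13}$$

In particular $|E|_{\ell-\mu-1}\le C$. Also $\|F\|_{\ell-1}\le C$, so (3) yields $\|F\|_{j_0}\le Cr^{(1+\gamma)/2}$. By (b) the same bound holds for $|E|_0$. Interpolating once more, and using $(1+\gamma)^2/4\ge\gamma$, we get

$$\|F\|_{j_0}+|E|_{j_0}\le Cr^\gamma,\qquad |P|_{j_0}+|P^{-1}|_{j_0}+|B|_{j_0}\le C.\tag{14}$$

The first three lemmas are $L^2$ estimates. They follow the pattern of the usual analysis under (2), as in [1, 5].

**Lemma 2** *For every admissible $x$ there are $\xi,\zeta\in X_N$ such that*

$$\tilde F=\tilde J\tilde J^T\xi+\zeta,\qquad \|\xi\|+\|\tilde J^T\xi\|\le Cr^\gamma,\qquad\|\zeta\|\le Cr^{2\gamma}.$$

**Proof** Let $g=P^{-1}F$. By (c) and (14), $[g]=-Aa+e$ with constant vectors satisfying $|a|\le Cr^\gamma$ and $|e|\le Cr^{2\gamma}$. Put

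$$u=L^{-1}(g-[g])+a+a',$$

where $a'\in\ker A$ is chosen so that $[P^TPu]\perp\ker A$. This is possible with $|a'|\le Cr^\gamma$, because $[P^TP]\ge\kappa_0^{-2}I$. Then $Lu=g-e$ and $\|u\|_{j_0-\rho}\le Cr^\gamma$.

Since $[P^TPu]\in\operatorname{range}A^T$, the equation $L^T\eta=P^TPu$ has a solution with $\|\eta\|_{p+2}\le Cr^\gamma$. Let $\xi'=P^{-T}\eta$. From $J^T=P^{-T}(L^T+E^T)P^T$ we get $J^T\xi'=Pu+P^{-T}E^T\eta$, and hence

$$JJ^T\xi'=F-Pe+PEu+J(P^{-T}E^T\eta).$$

By (14), the last three terms have norm at most $Cr^{2\gamma}$. Finally take $\xi=\Pi\xi'$. Then

$$\|J^T\xi'-\tilde J^T\xi\|_1\le\|(I-\Pi)J^T\xi'\|_1+C\|(I-\Pi)\xi'\|_2\le CN^{-p}\|\xi'\|_{p+2}\le Cr^{1+\gamma}.$$

Since $\Pi J$ is bounded from $H^1$ to $L^2$, the assertions follow. □

**Lemma 3** *For every admissible $x$, we have $\|\tilde F\|\ge r/2$, $\tilde J^T\tilde F\ne0$, and*

$$cr^{\delta(2-\gamma)}\le\lambda\le Cr^{\delta\gamma}.$$

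*In particular, $\sigma\ge cr^{2\gamma-\beta}$ and $r^2\le\sigma\le1$.*

**Proof** We have $\|(I-\Pi)F\|\le N^{-p}\|F\|_p\le Cr^{1+\gamma}$. So $r/2\le\|\tilde F\|\le r$ for small $\varepsilon$. Also $\|\tilde J^T\tilde F\|\le C\|F\|_1\le Cr^\gamma$. By Lemma 2,

$$r^2/4\le\langle\tilde J^T\tilde F,\tilde J^T\xi\rangle+\langle\tilde F,\zeta\rangle\le Cr^\gamma\|\tilde J^T\tilde F\|+Cr^{1+2\gamma}.$$

As $2\gamma>1$, this gives $\|\tilde J^T\tilde F\|\ge cr^{2-\gamma}$. Both norms in (8) thus lie between $cr^{2-\gamma}$ and $Cr^\gamma$. The bounds on $\sigma$ follow from the definition of $\beta$, for small $\varepsilon$. □

**Lemma 4** *For every admissible $x$, $\ \|d\|\le Cr^\beta$ and $\|\tilde F+\tilde Jd\|\le Cr^\alpha$.*

**Proof** Let $U'=(\sigma\xi,-\tilde J^T\xi)$. By (9) and Lemma 2, $\Pi(\sigma+\mathcal A)(U-U')=(\zeta-\lambda\xi,0)$. So (10) gives $\sigma\|U-U'\|\le\|\zeta\|+\lambda\|\xi\|$. Consequently

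$$\|d\|\le\|\tilde J^T\xi\|+\sigma\|\xi\|+\|\zeta\|/\sigma,\qquad \|\tilde F+\tilde Jd\|=\sigma\|w\|\le\|\zeta\|+2\lambda\|\xi\|.$$

Now apply Lemmas 2 and 3. □

It remains to show that the iterates stay admissible, which requires control of high Sobolev norms. We first make the error $E$ smaller than $\sigma$ by one classical averaging step. Put $\mu_1=\mu+\rho+1$.

**Lemma 5** *For every admissible $x$ we can write $J=P_1(\partial_\omega-A_1+E_1)P_1^{-1}$, with a constant matrix $A_1$ and smooth matrix functions satisfying*

$$|P_1|_0+|P_1^{-1}|_0\le C,\qquad |E_1|_0\le\sigma,\qquad |P_1|_j+|E_1|_j\le C_j(1+\|x\|_{j+\mu_1})\quad(j\ge0).$$

**Proof** Let $Q$ be the solution of mean zero of $\partial_\omega Q-AQ+QA=[E]-E$. By (11), (13) and (14),

$$|Q|_0\le Cr^\gamma\le1/2,\qquad |Q|_j\le C_j(1+\|x\|_{j+\mu_1}).$$

As operators,

$$(L+E)(I+Q)=(I+Q)(L+[E])+EQ-Q[E].$$

Take $P_1=P(I+Q)$, $A_1=A-[E]$ and $E_1=(I+Q)^{-1}(EQ-Q[E])$. By Lemma 3, $|E_1|_0\le Cr^{2\gamma}\le Cr^\beta\sigma\le\sigma$ for small $\varepsilon$. The other bounds follow from (4) and (6). □

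The next lemma says that weighted least squares over a space invariant under differentiation loses no derivatives, whatever that space is. The idea of differentiating a degenerate variational equation in all directions of the torus comes from Kozlov's work on quasi-periodic homogenization [16].

**Lemma 6** *Let $\mathcal V$ be a linear space of smooth vector functions on $\mathbb T^n$ that is invariant under every $\partial_i$. Let $G$ be smooth, and let $W$ be a smooth square matrix function with $|W|_0+|W^{-1}|_0\le K$. If $V$ minimizes $\|G+WV\|$ over $\mathcal V$, then for every $t\ge1$,*

$$\|G+WV\|_t\le C(\|G\|_t+|W|_t\|G\|).$$

*Here $C$ depends only on $t$, $K$ and the dimensions, and not on $\mathcal V$.*

**Proof** The function $-WV$ is the orthogonal projection of $G$ onto $W\mathcal V$, so $\|V\|\le K\|G\|$. Put $a=W^TW\ge K^{-2}I$. Then $aV+W^TG$ is orthogonal to $\mathcal V$, and in particular to $\partial_i^{2t}V$. Hence

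$$\langle\partial_i^t(aV+W^TG),\partial_i^tV\rangle=0.$$

The Leibniz rule gives

$$K^{-2}\|\partial_i^tV\|\le\|W^TG\|_t+C\sum_{j=1}^t|a|_j\|V\|_{t-j}.$$

By (3) and Young's inequality, for every $\epsilon>0$,

$$|a|_j\|V\|_{t-j}\le C(|a|_t\|V\|)^{j/t}\|V\|_t^{1-j/t}\le\epsilon\|V\|_t+C_\epsilon|a|_t\|V\|.$$

Sum over $i$ and absorb the terms $\epsilon\|V\|_t$. Together with (4), this gives $\|V\|_t\le C(\|G\|_t+|W|_t\|G\|)$. Applying (4) to $WV$ completes the proof. □

**Lemma 7** *For every admissible $x$ and every $s\ge\ell$,*

$$1+\|x+d\|_s\le C_s\,\sigma^{-\mu_1-3}(1+\|x\|_s).$$

*The required smallness of $\varepsilon$ does not depend on $s$.*

**Proof** Keep $\sigma$ fixed, and let $U_\infty=(w_\infty,d_\infty)$ solve (9) with $\Pi=I$. Then $d_\infty$ minimizes $\|F+Jd'\|^2+\sigma^2\|d'\|^2$ over smooth $d'$.

*Step 1: an estimate with a fixed loss of derivatives.* Substitute $d'=P_1u$. Then $(F+Jd',\sigma d')=G+WV$, where

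$$G=\begin{pmatrix}F\\0\end{pmatrix},\qquad W=\begin{pmatrix}P_1&\sigma^{-1}P_1E_1\\0&P_1\end{pmatrix},\qquad V=\begin{pmatrix}(\partial_\omega-A_1)u\\\sigma u\end{pmatrix}.$$

Because $A_1$ is constant, these functions $V$ form a space invariant under differentiation. By Lemma 5,

$$|W|_0+|W^{-1}|_0\le C,\qquad |W|_t\le C_t\sigma^{-1}(1+\|x\|_{t+\mu_1}).$$

At the minimizer, $G+WV=\sigma U_\infty$. Since $\|F\|_t\le C_t(1+\|x\|_{t+1})$, Lemma 6 gives

$$\|U_\infty\|_t\le C_t\sigma^{-2}(1+\|x\|_{t+\mu_1}).\tag{15}$$

*Step 2: recovery of the lost derivatives.* The function $Y=(w_\infty,x+d_\infty)$ solves

$$(\sigma+\mathcal A)Y=G',\qquad G'=(F-Jx,\ \sigma x)=(Bx-f(\cdot,x),\ \sigma x).$$

The right-hand side contains no derivative of $x$. With $\Lambda=1+\|x\|_s$, (6) gives $\|G'\|_s+\|B\|_s\le C_s\Lambda$. Taking $t=n_0$ and $t=s-\mu_1$ in (15), and using $\ell\ge n_0+\mu_1$, we get

$$|Y|_0\le C\sigma^{-2},\qquad \|Y\|_{s-\mu_1}\le C_s\sigma^{-2}\Lambda.$$

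For $j\le s$, (10) now reads $\|Y\|_j\le C_s\sigma^{-1}(\sigma^{-2}\Lambda+\|Y\|_{j-1})$. Using this $\mu_1$ times yields

$$\|Y\|_s\le C_s\sigma^{-\mu_1-2}\Lambda.$$

This proves the lemma for $N=\infty$.

*Step 3: finite $N$.* The function $Y_N=(w,x+d)\in X_N^2$ solves $\Pi(\sigma+\mathcal A)Y_N=\Pi G'$. Hence

$$\Pi(\sigma+\mathcal A)(Y_N-\Pi Y)=\Pi\mathcal A(I-\Pi)Y.$$

Since $\partial_\omega$ commutes with $\Pi$, only $B$ and $B^T$ contribute to the right-hand side. Its norm is therefore at most $CN^{-s}\|Y\|_s$. By (10),

$$\|Y_N-\Pi Y\|_s\le(2N)^s\|Y_N-\Pi Y\|\le C_s\sigma^{-1}\|Y\|_s,$$

and the result follows from Step 2. □

We can now prove the main theorem. Write $r_k=\|F(x_k)\|$. If the algorithm stops at a solution, the sequence is continued as a constant.

**Theorem 8** *Let Assumption 1 and (12) hold, and let $p$ be a positive integer. There is an integer $s\ge\mu$, depending only on $n,m,\tau,\mu,\delta,q,p$, with the following property. For every $R\ge1$ there is $\varepsilon>0$, independent of $N$, such that if*

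$$x_0\in X_N,\qquad\|x_0-\bar x\|_\mu\le b/2,\qquad\|x_0\|_s\le R,\qquad r_0\le\varepsilon,$$

*then Algorithm 1 behaves as follows.*

(i) *If $N=\infty$, then $r_{k+1}\le r_k^q$ for all $k$, and $x_k$ converges in $C^\infty$ to a solution $x_*$ of (1). If also $\delta\le2$, then for every $j$,*

$$\|x_{k+1}-x_*\|_j=O(\|x_k-x_*\|^q).$$

(ii) *If $N<\infty$, then $r_{k+1}\le r_k^q$ until $r_k<N^{-p}$. This happens for some $k\le1+\log_q(p\log_2N)$.*

**Proof** Put $\mu_2=2\mu_1+7$ and $\mu_3=\mu_2q/(q-1)$. Choose $s>\ell$ so large that

$$\beta(1-\ell/s)-\mu_3\ell/s\ge\beta/2.\tag{16}$$

This is possible because $\mu_3$ does not depend on $s$. Since $\sigma\ge r^2$, Lemma 7 shows that, for small $\varepsilon$, every admissible point satisfies

$$1+\|x+d\|_s\le r^{-\mu_2}(1+\|x\|_s).\tag{17}$$

By (3), we may also assume that $\|x\|_\ell\le2R$ and $\|F(x)\|\le\varepsilon$ imply $\|F(x)\|_\mu\le b$. So $x_0$ is admissible, unless $r_0=0$ or $r_0<N^{-p}$, in which cases there is nothing to prove.

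We argue by induction. Suppose that $x_0,\dots,x_k$ are admissible and $r_{i+1}\le r_i^q$ for $i<k$. Then $r_i\ge r_k^{q^{i-k}}$ for $i\le k$, so $\prod_{i\le k}r_i\ge r_k^{q/(q-1)}$. By (17),

$$\|d_k\|_s\le\|x_k\|_s+\|x_{k+1}\|_s\le2(1+R)\,r_k^{-\mu_3}.\tag{18}$$

Interpolating between (18) and Lemma 4, and using (16), gives $\|d_k\|_\ell\le Cr_k^{\beta/2}$. The same holds for the earlier steps. Hence, for small $\varepsilon$,

$$\sum_{i\le k}\|d_i\|_\ell\le C\sum_{i\ge0}\varepsilon^{\beta q^i/2}\le\min\{1,b/2\}.$$

Thus $\|x_{k+1}\|_\ell\le2R$ and $\|x_{k+1}-\bar x\|_\mu\le b$. Moreover, $|d_k|_0\le C\|d_k\|^{1-n_0/\ell}\le C\|d_k\|^\gamma$. Taylor's formula and Lemma 4 now give

$$\begin{aligned}r_{k+1}&\le\|\tilde F(x_k)+\tilde J(x_k)d_k\|+C|d_k|_0\|d_k\|+\|(I-\Pi)F(x_{k+1})\|\\&\le Cr_k^\alpha+Cr_k^{(1+\gamma)\beta}+CN^{-2p}\le Cr_k^\alpha.\end{aligned}\tag{19}$$

Here we used $\ell-1\ge2p$ and $N^{-p}\le r_k$. Since $\alpha>q$, we get $r_{k+1}\le r_k^q$ for small $\varepsilon$. So $x_{k+1}$ is admissible, unless $r_{k+1}=0$ or $r_{k+1}<N^{-p}$. This completes the induction. Part (ii) follows from $r_k\le2^{-q^k}$.

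Let $N=\infty$ and assume that all $r_k$ are positive. For any $s'\ge s$, Lemma 7 gives (17) with $s'$ in place of $s$ at all but finitely many iterates. So $\|d_k\|_{s'}=O(r_k^{-\mu_3})$, with the same $\mu_3$. Interpolation gives $\|d_k\|_j=O(r_k^{\beta/2})$ for every $j$. Hence $x_k$ converges in $C^\infty$, and its limit $x_*$ solves (1).

Finally let $\delta\le2$ and $e_k=x_k-x_*$. The sequence is bounded in every Sobolev norm. We may therefore take $\gamma$ as close to 1 as we wish, with new $\ell$, $R$ and $\varepsilon$, and Lemma 4 and (19) remain valid for large $k$. They give

$$\|e_{k+1}\|=O(r_{k+1}^\beta)=O(r_k^{\alpha\beta}).$$

Interpolation gives $\|e_k\|_j=O(\|e_k\|^\gamma)$, and hence $r_k=O(\|e_k\|_1)=O(\|e_k\|^\gamma)$. Thus

$$\|e_{k+1}\|_j=O(\|e_k\|^{\gamma^2\alpha\beta}).$$

For $\delta\le2$ this exponent tends to $q_*>q$ as $\gamma\to1$. □

**Remark 2** The line search version [1, Algorithm 2] accepts the full step whenever it reduces the residual by a fixed factor. Since $r/2\le\|\tilde F\|\le r$ at admissible points, all the steps above are accepted when $\varepsilon$ is small. So Theorem 8 also holds for that algorithm.

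## 4 Convergence to invariant tori

We first consider a smooth Hamiltonian $H$ on $\mathbb T^n\times\mathbb R^n$. Let $m=2n$, let $\Omega=\begin{pmatrix}0&I\\-I&0\end{pmatrix}$, and write a torus as $K(\varphi)=(\varphi,0)+x(\varphi)$. It is invariant with frequency $\omega$ when

$$F(x)=\partial_\omega K-\Omega\nabla H(K)=0.\tag{20}$$

This equation has the form (1). We assume that $\omega$ is Diophantine:

$$|\omega\cdot\nu|\ge c_0|\nu|^{-\tau}\qquad(\nu\ne0).\tag{21}$$

Following de la Llave, González, Jorba and Villanueva [12], define

$$M=DK,\qquad G=(M^TM)^{-1},\qquad V=\Omega^TMG,\qquad S=V^T\Omega\,(JV).$$

Here $J$ acts on a matrix column by column. The matrix $[S]$ is the twist of the torus.

**Theorem 9** *Let (12) and (21) hold, and let $p$ be a positive integer. There is an integer $s$ such that, for every $R\ge1$, some $\varepsilon>0$ has the following property. Suppose that $x_0\in X_N$ satisfies*

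$$\|x_0\|_s\le R,\qquad |G|_0\le R,\qquad |[S]^{-1}|\le R,\qquad\|F(x_0)\|\le\varepsilon,$$

*with $G$ and $S$ evaluated at $x_0$. Then conclusions (i) and (ii) of Theorem 8 hold for (20). The number $\varepsilon$ is independent of $N$ and $x_0$. It depends on $H$ only through bounds for finitely many derivatives on a compact set determined by $R$.*

**Proof** We verify Assumption 1 with

$$\bar x=x_0,\qquad A=\begin{pmatrix}0&I\\0&0\end{pmatrix},\qquad\mu=\rho+n_0+2,$$

and with constants independent of $x_0$. The computation is the automatic reducibility of [12], which we include for completeness.

Condition (a) is (21). The quantities $G$ and $[S]$ depend locally Lipschitz continuously on $x\in C^2$. So, for small $b$, we have $|G|_0\le2R$ and $|[S]^{-1}|\le2R$ on $\mathcal U$. Let $O(F)$ denote a function whose supremum norm is at most $C\|F\|_\mu$.

Differentiating (20) gives $JM=DF$. The matrix $B=\Omega\nabla^2H(K)$ satisfies $B^T\Omega+\Omega B=0$. Hence, for matrix functions $Y_1$ and $Y_2$,

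$$\partial_\omega(Y_1^T\Omega Y_2)=(JY_1)^T\Omega Y_2+Y_1^T\Omega(JY_2).\tag{22}$$

Let $\Theta=M^T\Omega M$, and split $K=(K',K'')$ into angles and actions. Then

$$\Theta_{ij}=\partial_j(K''\cdot\partial_iK')-\partial_i(K''\cdot\partial_jK'),$$

so $[\Theta]=0$. By (21), the estimate (11) also holds for $\partial_\omega^{-1}$. Thus (22) with $Y_1=Y_2=M$ gives $\Theta=O(F)$.

Put $P_0=(M,V)$. Since $M^T\Omega V=I$ and $V^T\Omega V=G\Theta G$, we have $P_0^T\Omega P_0=\Omega+O(F)$. For small $b$, the matrix $P_0$ is therefore invertible, and

$$P_0^{-1}=\begin{pmatrix}-V^T\Omega\\M^T\Omega\end{pmatrix}+O(F).\tag{23}$$

By (22) with $Y_1=M$ and $Y_2=V$, we have $M^T\Omega(JV)=O(F)$. So (23) yields $JV=-MS+O(F)$.

Let $Z=\partial_\omega^{-1}(S-[S])$ and define

$$P=\big(M,\ (V+MZ)[S]^{-1}\big),\qquad\text{so that}\qquad P^{-1}=\begin{pmatrix}I&-Z\\0&[S]\end{pmatrix}P_0^{-1}.$$

Since $J(MZ)=M(S-[S])+O(F)$, we obtain

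$$\partial_\omega P-BP=(0,-M)+O(F)=-PA+O(F).$$

Thus $E=O(F)$. The function $S$ involves two derivatives of $x$, so (4), (6) and (11) give $|P|_j\le C_j(1+\|x\|_{j+\mu})$. This proves (b).

Finally, $\operatorname{range}A=\mathbb R^n\times\{0\}$. By (23), the last $n$ components of $P^{-1}F$ are $[S]M^T\Omega F+O(\|F\|_\mu^2)$. The function

$$M^T\Omega F=\Theta\omega+\nabla(H\circ K)$$

has mean zero. This proves (c), and Theorem 8 applies. □

**Corollary 10** *Let $H(\varphi,y)=H_0(y)+\epsilon H_1(\varphi,y)$ be smooth. Suppose that $\omega=\nabla H_0(y_0)$ satisfies (21) and that $\nabla^2H_0(y_0)$ is nonsingular. Fix $\theta\in[0,1]$, $\delta\in[1,2]$, $q\in(1,2)$ and a positive integer $p$. There is $\epsilon_0>0$, independent of $N$, such that for $|\epsilon|\le\epsilon_0$, Algorithm 1 started at the unperturbed torus $x_0=(0,y_0)$ satisfies (i) and (ii) of Theorem 8.*

**Proof** At $x_0$ we have $G=I$, $[S]=\nabla^2H_0(y_0)+O(\epsilon)$ and $F(x_0)=O(\epsilon)$. Apply Theorem 9. □

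The next result needs no Hamiltonian structure, and it allows elliptic and hyperbolic normal directions.

**Theorem 11** *Let $x_*$ be a smooth solution of (1). Suppose that $J(x_*)=P_*(\partial_\omega-A)P_*^{-1}$, where $P_*$ is a smooth invertible real matrix function and $A$ satisfies Assumption 1(a). Suppose also that one of the following holds.*

1. *The matrix $A$ is nonsingular.*
2. *We have $f(\varphi,x)=g(\Gamma\varphi+x)$ for a constant matrix $\Gamma$, possibly zero. The $n$ columns of $\Gamma+Dx_*$ are linearly independent, and $\dim\ker A=n$.*

*Then, given (12) and $p$, there are $s$ and $b'>0$, independent of $N$, such that (i) and (ii) of Theorem 8 hold for all $x_0\in X_N$ with $\|x_0-x_*\|_s\le b'$. For $N=\infty$, the limit is $x_*$ in case 1. In case 2 it is a phase shift $x^h=x_*(\cdot+h)+\Gamma h$.*

**Proof** Take $\bar x=x_*$, $\mu=n_0+\rho$ and $b$ small, and let $x\in\mathcal U$. In case 1 put $h=0$ and $x^0=x_*$. In case 2, the functions $x^h$ with $h$ near zero form an $n$-dimensional manifold of solutions, and we choose its point nearest to $x$ in $L^2$. Then $|h|\le Cb$, and $e=x-x^h$ satisfies $\|e\|_\mu\le Cb$.

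With $P=P_*(\cdot+h)$ we have $J(x^h)=PLP^{-1}$, whose kernel is $P\ker A$. In case 2 this kernel contains the tangent space of the manifold, and equals it by dimension. In both cases, therefore, $e\perp P\ker A$.

By (11), we can write $P^{-1}e=u+a$ with $a\in\ker A$ and $\|u\|_{n_0}\le C\|J(x^h)e\|_\mu$. Orthogonality gives $\|Pa\|\le\|Pu\|$. By Taylor's formula, (4) and (6),

$$|e|_0\le C\|J(x^h)e\|_\mu\le C\|F(x)\|_\mu+C|e|_0\|e\|_\mu.$$

For small $b$ the last term can be absorbed, so

$$|x-x^h|_0\le C\|F(x)\|_\mu.\tag{24}$$

Condition (b) now holds with $E=P^{-1}\big(f_x(\cdot,x^h)-f_x(\cdot,x)\big)P$. Condition (c) follows from Remark 1. Since $\|F(x_0)\|\le C\|x_0-x_*\|_s$, Theorem 8 applies for small $b'$. The limit lies in $\mathcal U$, so (24) identifies it. □

## 5 Examples

We first show that these results lie outside the theory based on the local error bound. The next proposition covers case 2 of Theorem 11 for $n\ge2$. It therefore covers the tori of Theorem 9 for $n\ge2$, at which $E=0$ and $\dim\ker A=n$.

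**Proposition 12** *In the setting of Theorem 11, let $X_*$ be the set of solutions in $\mathcal U$, and let $s>\mu+1$. On a small ball $\|x-x_*\|_s\le b'$ of smooth functions, (2) holds with $\gamma=1-\mu/(s-1)$. If $n\ge2$ and $A$ has an eigenvalue on the imaginary axis, then (2) with $\gamma=1$ fails on every such ball.*

**Proof** The first claim follows from (24) and (3).

For the second, let $Aa=\chi a$ with $\chi\in i\mathbb R$ and $|a|=1$. The numbers $\omega\cdot\nu$ are dense in $\mathbb R$, so there is a sequence with $|\nu|\to\infty$ and $i\omega\cdot\nu\to\chi$. Put $e_\nu=P_*\operatorname{Re}(ae^{i\nu\cdot\varphi})$. Then $\|J(x_*)e_\nu\|\to0$ and $\|e_\nu\|\ge c$. Since $e_\nu\to0$ weakly, its distance from the finite-dimensional space $\ker J(x_*)$ is eventually at least $c/2$. By (24), $X_*$ consists of points $x^h$. Hence

$$\limsup_{t\to0}\frac{\|F(x_*+te_\nu)\|}{\operatorname{dist}(x_*+te_\nu,X_*)}\le\frac2c\|J(x_*)e_\nu\|,$$

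and the right-hand side tends to zero. □

The strict inequality $q<q_*$ in Theorem 8 cannot be removed in general.

**Example 1** Let $n\ge2$, $m=1$ and $F(x)=\partial_\omega x-g$, where $\omega$ satisfies (21). Let $g$ be smooth and small, with $[g]=0$ and $g_\nu\ne0$ for all $\nu\ne0$. Assumption 1 holds with $P=1$ and $A=E=0$. Take $N=\infty$, $x_0=0$ and $\theta=\delta=1$, so that $\lambda_k=r_k$. For every $\nu\ne0$,

$$r_k\ge|g_\nu|\prod_{j<k}\frac{r_j}{(\omega\cdot\nu)^2+r_j}.$$

If $r_{k+1}\le Cr_k^2$ held for all $k$, we would have $r_k\le r_0\prod_{j<k}(Cr_j)$. It would follow that

$$\prod_{j<k}C\big((\omega\cdot\nu)^2+r_j\big)\ge|g_\nu|/r_0\qquad\text{for all }k.$$

This is false when $C(\omega\cdot\nu)^2<1$, because $r_j\to0$. So the residuals converge with every order below 2, but not Q-quadratically.

In this example, (2) fails on every $L^2$ ball around a solution $x_*$, for every $\gamma>0$. To see this, take $x=x_*+t\cos(\nu\cdot\varphi)$ with $t$ fixed and $\omega\cdot\nu\to0$.

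**Remark 3** Convergence of LM methods for ill-posed equations is known under the tangential cone condition [7], and under Hölder stability in the norm used by the iteration [8]. Those results assume that a solution exists and give no superlinear rate.

## 6 Conclusion

Under Diophantine and nondegeneracy conditions, the LM method with the parameter (8) converges locally to KAM tori and to reducible quasi-periodic solutions. For $\delta\in[1,2]$ it does so with every order below 2, even where the local error bound fails. The damping supplies no smoothing. Regularity is preserved because each step is a weighted least-squares projection onto a space invariant under differentiation.

The results are local, and the index $s$ and the threshold $\varepsilon$ have not been optimized. For finite $N$ they concern Galerkin systems in exact arithmetic, and only until the residual falls below $N^{-p}$. Nonreducible tori and partial differential equations are not covered.
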